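# CORRECTING A NEARLY VALID ACTIVE SET FROM SIGNS ALONE: A LOWER BOUND FOR MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We prove a lower bound on the number of trials needed to solve

$$\text{(C)}\qquad x\ge 0,\qquad u=G(x)\ge 0,\qquad x\cdot u=0$$

when the binding constraints are known beforehand except for $d$ mistakes, and only signs are observed. Here $G:\mathbb R^m\to\mathbb R^m$ is continuous and strongly monotone: $(G(x)-G(y))\cdot(x-y)\ge\mu\|x-y\|^2$ for some $\mu>0$. If $G=-\nabla f$, then (C) is the Kuhn–Tucker system for maximizing a strictly concave $f$ over $x\ge0$. In general it is the equilibrium system of a game satisfying Rosen's condition of diagonal strict concavity [11].

Geoffrion [5], extending Theil and van de Panne [15], solves Kuhn–Tucker systems by *trials*. To try a set $S\subseteq M=\{1,\dots,m\}$ is to find the unique solution $(x^S,u^S)$ of

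$$u=G(x),\qquad x_i=0\ \ (i\in S),\qquad u_i=0\ \ (i\notin S).$$

An index with $x_i^S<0$ is a *feasibility alarm*, and one with $u_i^S<0$ is an *optimality alarm*. An alarm is *heeded* by adding it to $S$ or deleting it from $S$, respectively. A set without alarms is *valid* and solves (C).

Geoffrion showed that every invalid set has an alarm leading toward a valid set. If the initial guess $S^0$ has $d$ mistakes, heeding alarms in all possible ways therefore succeeds after $d$ generations, or at most $(m+1)^d$ trials.

The value of a good guess depends on whether $d$ can be removed from this exponent. Is there a cleverer choice of trials needing only $\varphi(d)\,m^{O(1)}$ of them, for some function $\varphi$? We show that for (C) there is none, if the choice is guided by the alarms.

**Theorem.** *Let $m$ be sufficiently large, let $25\le d\le\big(\ln m/(20\ln\ln m)\big)^2$, and let $S^0\subseteq M$. There is a probability distribution on pairs $(G,h)$, where $G$ is Lipschitz and strongly monotone and $h$ is a real function of trial sets, with these properties.*

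1. *There is exactly one valid set, and it differs from $S^0$ in exactly $d$ indices.*
2. *Heeding any alarm decreases $h$. In particular, cycling is impossible.*
3. *Any procedure, randomized or not, which learns from a trial only the set of alarms and the value of $h$, and which makes at most*
$$m^{\sqrt d/20-1}$$
*trials, tries the valid set with probability at most $2m^{-1/96}$.*

The procedure may know $d$ and the distribution, try any sets in any order, and use unlimited time and storage. No complexity-theoretic hypothesis is involved. The same bound holds for finding the sink of an acyclic unique sink orientation of the $m$-cube when the sink is promised to lie at distance $d$ from a given vertex.

There are two restrictions. The procedure does not see the sizes of the entries of $x^S$ and $u^S$. Also, our maps $G$ are not claimed to be gradients.

Section 2 gives a way of manufacturing problems with prescribed alarms, and Section 3 chooses the alarms at random. Section 4 treats orientations of the cube and earlier work, especially that of Baligács, Disser and Mosis [1], whose amplification method we adapt. Section 5 discusses what remains open. Formal statements and proofs are collected in the Appendix.

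We write $S\oplus T$ for the symmetric difference. A family of sets is *hereditary* if it contains all subsets of its members. The empty family is hereditary, and differs from $\{\emptyset\}$.

## 2. CONSTRUCTING PROBLEMS WITH PRESCRIBED ALARMS

### 2.1 Characterizing an Uninformative Trial

Put $p^S=x^S+u^S$. The set $\alpha(S)$ of alarms marks the negative entries of $p^S$. If $S$ and $T$ have different solutions, monotonicity gives

$$\sum_{i\in S\oplus T}p_i^Sp_i^T=-(x^S-x^T)\cdot(u^S-u^T)<0. \tag{1}$$

If $T$ is valid and $S$ is not, some alarm of $S$ must lie in $S\oplus T$. Thus Geoffrion's conclusion holds for (C). Conversely, any vectors $p^S$ for which all the sums in (1) are negative come from some $G$ (Proposition 3). We may therefore design the alarms first.

Take $S^0=\emptyset$, and let the valid set $V$ be a random set of $d$ indices. A trial $S$ directly refutes the candidate $V$ if none of its alarms lies in $S\oplus V$. Two kinds of trial refute almost nothing:

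- A trial with more than $d$ optimality alarms refutes no candidate.
- A trial with at least $(1-\theta)m$ feasibility alarms refutes at most a fraction $\theta^d$ of the candidates.

We shall build alarms, independent of $V$, for which it is hard to find a trial of any other kind. We must also be able to insert $V$ afterwards without disturbing such trials. The following rules serve both purposes.

### 2.2 Determining the Alarms

A *scheme* on an index set $I\subseteq M$ is a finite recursive object consisting of:

- a set $U\subseteq I$, the *decoy*;
- an ordered partition of $I$ into *blocks* $D_1,\dots,D_r$, possibly empty, for which we write $P_j=D_1\cup\dots\cup D_j$ and $P_0=\emptyset$;
- for each $j$, a hereditary family $\mathcal E_j$ of subsets of $D_j$, the *gate* of that block;
- for each nonempty gate $\mathcal E_j$, a scheme on $I-P_j$, the $j$th *child*;
- optionally, another scheme on $I$, the *base*.

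A *leaf* is a scheme with one block, an empty gate and no base.

To *run* a scheme one supplies a *reference set* $V\subseteq I$, a hereditary family $\mathcal M$ of subsets of $I$, and a set $S\subseteq I$ which is *admissible*, meaning that $S\oplus V\notin\mathcal M$. The inadmissible sets form a neighborhood of $V$ whose alarms will be supplied from outside. A run returns a set $\alpha$ of alarms, a subset $C$ of alarms leading toward $V$, and a finite sequence $h$ of integers.

For $0\le j\le r$ define

$$X_j=(U\oplus V)\cap P_j,\qquad V^j=V\oplus X_j,$$
$$W_j=(S\oplus V)-X_j,\qquad Q_j=(S\oplus U)\cap P_j,$$
$$\mathcal M^j=\{Y\subseteq I:\ Y-X_j\in\mathcal M,\ \text{ or }\ Y\cap D_k\in\mathcal E_k\text{ for some }k\le j\}.$$

Thus $V^j$ agrees with $U$ on the first $j$ blocks and with $V$ elsewhere.

**Rules for Running a Scheme.** Use the first of the rules $a_1,b_1,a_2,b_2,\dots,a_r,b_r,c$ whose condition holds.

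**($a_j$)** If $W_j\in\mathcal M$, return
$$\alpha=S\oplus V^{j-1},\qquad C=W_{j-1},\qquad h=(2j-1,|\alpha|).$$

**($b_j$)** If $(S\oplus U)\cap D_j\in\mathcal E_j$, run the $j$th child on $S-P_j$, with reference set $V-P_j$ and family
$$\{Y\subseteq I-P_j:\ Y\cup(W_j\cap P_j)\in\mathcal M\}.$$
From its output $(\alpha',C',h')$ return
$$\alpha=Q_j\cup\alpha',\qquad C=(W_j\cap P_j)\cup C',\qquad h=(2j,|Q_j|,h').$$
We say that $S$ *enters* block $j$.

**($c$)** Otherwise run the base on $S$, with reference set $U$ and family $\mathcal M^r$, obtaining $(\alpha',C',h')$. If there is no base, put $\alpha'=C'=S\oplus U$ and $h'=(|\alpha'|)$. Return
$$\alpha=\alpha',\qquad C=C'-X_r,\qquad h=(2r+1,h').$$

In each recursive run the family is hereditary, and the set is admissible because the earlier conditions failed.

Sequences $h$ are compared lexicographically. In our schemes their entries are at most $2m+3$. Reading them as digits after the point in base $2m+4$ gives the real function in the Theorem.

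Two choices of $\mathcal M$ matter most.

**Plain answers.** If $\mathcal M$ is empty, then $\alpha$ and $h$ do not depend on $V$. We call them the *plain answer* at $S$. Moreover $C=\Phi(S)\cap(S\oplus V)$, where $\Phi(S)$ does not depend on $V$. We call the members of $\Phi(S)$ the *firm* alarms. Proposition 2 shows, for arbitrary $V$ and $\mathcal M$, that

$$\Phi(S)\cap(S\oplus V)\notin\mathcal M\quad\Longrightarrow\quad\text{the run returns the plain answer at }S. \tag{2}$$

**Planting.** If $I=M$ and $\mathcal M=\{\emptyset\}$, every set except $V$ is admissible. Giving $V$ no alarms completes the alarms of a genuine problem (C), by Proposition 3. We call this *planting* $V$. By (2), a trial with a firm alarm leading toward $V$ is unaffected.

### 2.3 An Example

Let $m=3$, and plant $V=\{1\}$ in a leaf. The plain alarms are $S\oplus U$, and all are firm.

If $U=\{1,2,3\}$, planting changes the alarms of every set containing 1. A single trial of the full set then reveals $V$.

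If $U=\{1,2\}$, only $\{1\}$ and $\{1,2\}$ change. The full set keeps its optimality alarm at 3 and reveals nothing.

A decoy must therefore omit some indices, so that large sets have optimality alarms. It must omit very few, so that small sets have feasibility alarms almost everywhere. A single decoy is learned in one trial, and the next section supplies a succession of fresh ones.

## 3. HIDING A NEARBY VALID SET

### 3.1 The Random Schemes

Put
$$L=\lfloor\sqrt d/5\rfloor,\qquad K=\lfloor m^{1/(48L)}\rfloor,\qquad \varepsilon=1/K,\qquad R=\lfloor m^{1/4}\rfloor,$$
and let $s$ be the largest multiple of $K$ not exceeding $\sqrt m$. For $0\le\ell\le L$ put
$$n_\ell=m^{3/4}K^\ell,\qquad \theta_\ell=5(\ell+1)\varepsilon,\qquad \beta_\ell=m^{3/4}(\varepsilon^2/2)^{\ell+1}.$$

For a scheme on $I$, call $S$ *$\ell$-noisy* if
$$|\Phi(S)-S|\ge(1-\theta_\ell)|I|\qquad\text{or}\qquad|\Phi(S)\cap S|\ge\beta_\ell .$$
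These are the two kinds of trial in Section 2.1, with only firm alarms counted.

A *random scheme of level 0* on $I$ is a leaf whose decoy omits $\lceil\varepsilon|I|\rceil$ indices chosen uniformly at random.

A *random scheme of level $\ell+1$* on $I$ is a tree of schemes linked by the child relation, with root index set $I$. Consider a node with index set $J$. If its depth is $R$, or if $|J|<n_\ell$, it is a leaf with empty decoy. Otherwise it is *internal* and is formed as follows, using fresh randomness.

1. Its base is an independent random scheme of level $\ell$ on $J$.
2. Order $J$ uniformly at random and cut it into *full* blocks of $s$ consecutive indices. The fewer than $s$ remaining indices form a last block with empty gate.
3. The decoy $U$ is $J$ without the first $\varepsilon s$ indices of each full block.
4. The gate of a full block $D$ consists of the sets $Y\subseteq D$ with
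$$|Y\cap U|<(1-\theta_\ell-2\varepsilon)s\qquad\text{and}\qquad|Y-U|<\frac{\varepsilon s\,\beta_\ell}{2|J|}. \tag{3}$$

In a plain run, the nodes visited by entering blocks form the *route* of $S$. A route does not continue into a base.

### 3.2 Counting the Trials

A trial which fails to enter a full block has many alarms of one kind or the other in that block. Consequently, a trial whose route stops before depth $R$ is $(\ell+1)$-noisy (Proposition 4).

On the other hand, the blocks and decoy of a node stay hidden while the trials reaching it are $\ell$-noisy for its base. To lengthen its route by one node, a procedure must first defeat a fresh scheme of level $\ell$. Each level therefore multiplies the necessary number of trials by $R$ (Proposition 5).

Finally, plant a random set of $d$ indices in a random scheme of level $L$ on $M$. With overwhelming probability, the first $R^L$ trials against the plain answers are all $L$-noisy. Each is affected by the planting with probability at most $\theta_L^d$, and $R^L\theta_L^d$ is small. This gives the Theorem.

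## 4. THE CASE OF UNIQUE SINK ORIENTATIONS

Regard trial sets as vertices of the $m$-cube and alarms as outgoing edges, following Stickney and Watson [13]. In our problems no $p^S$ has a zero entry. By (1), for any $S\ne T$ some index in $S\oplus T$ is an alarm of exactly one of the two sets. This is Szabó and Welzl's criterion [14] for every face to have a unique sink. The orientation is acyclic because $h$ decreases along its edges.

**Corollary.** *For $m$ and $d$ as in the Theorem, its lower bound applies to:*

- *(a) vertex evaluations for finding the sink of an acyclic unique sink orientation of the $m$-cube;*
- *(b) function evaluations for minimizing a function on $\{0,1\}^m$ with exactly one local minimum on every face.*

*In both cases it applies even when the solution is promised to lie at distance $d$ from a given vertex.*

There was reason to hope for the opposite. If *every* subproblem obtained by deleting constraints has a basis of at most $k$ constraints, Clarkson's method [2] needs only $\varphi(k)m^{O(1)}$ operations. This remains true under purely combinatorial axioms [4], and for LP-type problems the dependence on $k$ is subexponential [9]. The Corollary shows that a small basis for the *full* problem gives no such guarantee.

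Without prior information, Hansen and Zwick [6] find the sink of an acyclic orientation in $\exp\sqrt{(2+o(1))m}$ expected evaluations. Ganian, Hoang, Komusiewicz and Morawietz [3] prove conditional hardness in terms of the distance to a local optimum, for problems which may have many local optima.

### 4.1 Relation to the Construction of Baligács, Disser and Mosis

Schurr and Szabó [12] proved an almost quadratic lower bound for sink finding, by reorienting faces into which all adjacent edges point. Baligács, Disser and Mosis [1] recently obtained $m^{\Omega(\log m)}$ for randomized procedures. Neither result places the sink near a known vertex. Applied to $d$ coordinates, the latter gives $d^{\Omega(\log d)}$, which is compatible with a bound $\varphi(d)m^{O(1)}$.

We take from [1] the tree of hidden blocks, the amplification by levels, and the idea of recording which edges survive later modifications. Our firm alarms correspond to their certified edges, and rule $a_j$ is an explicit counterpart of their Lemma 6. We use none of their results without proof.

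Their guarantee is that a certain fraction of the edges is outgoing, and the fraction is divided by eight at each level. This cannot hide a nearby sink: when $d$ is fixed, it allows a single trial to refute a constant fraction of the candidates. Our nearly full decoys and the two-sided gates (3) keep the fraction of feasibility alarms at $1-o(1)$, and put all the multiplicative loss on the optimality alarms.

This invariant and its use to plant a nearby sink are new here, as are the realization by monotone maps and the disclosure of $h$. At the top of our range the bound is $m^{\Omega(\log m/\log\log m)}$, although the initial guess has fewer than $\ln^2m$ mistakes.

## 5. DISCUSSION

For procedures guided by alarms, the best exponent of $m$ at fixed $d$ lies between $\sqrt d/20-1$ and $d$. We have not closed this gap. The square root arises because each level costs a factor of about $\varepsilon^2$ in optimality alarms. This forces $\varepsilon\ge m^{-O(1/L)}$, while hiding the valid set requires $\varepsilon^d\le m^{-\Omega(L)}$.

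The Theorem counts trials. The maps $G$ may be badly conditioned and need not have short descriptions. We have not tried to optimize the constants.

For strictly concave programs themselves, we do not settle whether $\varphi(d)m^{O(1)}$ trials suffice. The Theorem does show what a proof would need. It must use the numerical results of the trials, or some property of gradients beyond monotonicity. An alarm leading toward the solution of every face, together with the absence of cycling, is not enough.

## APPENDIX

Fix $V\subseteq I\subseteq M$. A *$V$-table* on a collection $\mathcal X$ of subsets of $I$ assigns to each $S\in\mathcal X$ sets $\alpha(S)\subseteq I$ and $C(S)\subseteq\alpha(S)\cap(S\oplus V)$. We require that for every $\eta>0$ there be vectors $p^S\in\mathbb R^I$ such that:

- (i) $p^S$ is negative on $\alpha(S)$ and positive elsewhere;
- (ii) $p^S_i\le-1$ on $C(S)$, and $p_i^S\le\eta$ on $S\oplus V$;
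- (iii) $\sum_{i\in S\oplus T}p_i^Sp_i^T<0$ for all distinct $S,T\in\mathcal X$.

The *uniform* table $\alpha(S)=C(S)=S\oplus V$ qualifies on any collection, with entries $\pm1$.

**Lemma 1.** *A $V'$-table becomes a $V$-table when each $C(S)$ is replaced by $C(S)-(V\oplus V')$.*

**Proof.** Outside $V\oplus V'$, the sets $S\oplus V$ and $S\oplus V'$ agree. For $i\in V\oplus V'$, multiply $p_i^S$ by $\lambda>0$ if $i\in S\oplus V$, and by $1/\lambda$ otherwise. An index of $S\oplus T$ lies in exactly one of $S\oplus V$ and $T\oplus V$, so no product in (iii) changes. For small $\lambda$, condition (ii) holds with reference set $V$. ∎

**Lemma 2.** *Let $V$-tables be given on disjoint collections $\mathcal X$ and $\mathcal Y$, and let $P\subseteq I$. Suppose that for all $T\in\mathcal Y$ and all $S\in\mathcal X$,*
$$\alpha(T)\cap P=(T\oplus V)\cap P\qquad\text{and}\qquad C(S)\cap P\not\subseteq T\oplus V .$$
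*Then the two tables together form a $V$-table, and heeding an alarm never leads from $\mathcal Y$ into $\mathcal X$.*

**Proof.** We may take $\eta\le1/(2m)$. Choose vectors for both tables. For each $T\in\mathcal Y$, add $\Lambda>0$ to the entries of $p^T$ indexed by $P-(T\oplus V)$. These entries are positive, and (i) and (ii) are preserved.

For two members of $\mathcal Y$, every term of (iii) indexed by $P$ is negative and can only decrease. For $S\in\mathcal X$ and $T\in\mathcal Y$, the sum changes by $\Lambda\sum p_i^S$, taken over $i\in(P\cap(S\oplus V))-(T\oplus V)$. One such index lies in $C(S)$, so the change is at most $\Lambda(-1+m\eta)\le-\Lambda/2$. A large $\Lambda$ gives (iii).

If $S\oplus T=\{i\}$, then $i$ is the index just found. It lies in $P-(T\oplus V)$, so it is not an alarm of $T$. ∎

**Proposition 1.** *Run any scheme with reference set $V$ and family $\mathcal M$.*

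- *(a) The outputs form a $V$-table on the admissible sets, and $C(S)\notin\mathcal M$ for each of them.*
- *(b) If heeding an alarm of an admissible $S$ gives an admissible $T$, then $h(T)<h(S)$.*

**Proof.** We use induction on the scheme. Let $\mathcal X_j=\{S:S\oplus V^j\notin\mathcal M^j\}$. We have $(S\oplus V^j)-X_j=W_j$, and the sets $W_j$ decrease with $j$. Hence $\mathcal X_j$ consists of the admissible sets to which none of $a_1,b_1,\dots,a_j,b_j$ applies.

We prove the following claim by downward induction on $j$:

> There are sets $C_j(S)\notin\mathcal M^j$ with $C_j(S)-X_j=C(S)$, such that $(\alpha,C_j)$ is a $V^j$-table on $\mathcal X_j$.

For $j=r$ we have $V^r=U$. Take $C_r=C'$ from rule $c$, and use the inductive hypothesis for the base, or the uniform table if there is no base. We pass from $j$ to $j-1$ in three steps.

*First, adjoin the sets handled by $b_j$.* Group them according to $Q=Q_j$. The sets of one group run the child with the same reference set and family. Put $C_j=Q\cup C'$, and extend the child's vectors by $-1$ on $Q$ and $+1$ on $P_j-Q$. This makes each group a $V^j$-table.

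Adjoin the groups in order of nonincreasing $|Q|$, using Lemma 2 with $P=P_j$. Its first hypothesis is clear. The second requires $C_j(S)\cap P_j\not\subseteq Q$ for each $S$ already present.

- If $S\in\mathcal X_j$, this holds because $C_j(S)\cap D_j\notin\mathcal E_j$, whereas $Q\cap D_j\in\mathcal E_j$.
- If $S$ belongs to an earlier group $Q'$, it holds because $C_j(S)\cap P_j=Q'\not\subseteq Q$.

Every set now present satisfies
$$C_j(S)-X_j=C(S)\notin\mathcal M,\qquad C_j(S)\cap D_k\notin\mathcal E_k\quad(k<j). \tag{4}$$
For the new sets, the first assertion holds because $Q-X_j=W_j\cap P_j$ and $C'$ lies outside the child's family. The second holds because the earlier rules $b_k$ did not apply.

*Second, change the reference set to $V^{j-1}$.* By Lemma 1 we may put $C_{j-1}=C_j-(X_j\cap D_j)$. By (4), $C_{j-1}(S)-X_{j-1}=C(S)$ and $C_{j-1}(S)\notin\mathcal M^{j-1}$.

*Third, adjoin the sets $T$ handled by $a_j$.* Give them the uniform table $C_{j-1}(T)=T\oplus V^{j-1}$, and use Lemma 2 with $P=I$. If $C_{j-1}(S)\subseteq T\oplus V^{j-1}$ held for some $S$ already present, removing $X_j$ would give $C(S)\subseteq W_j(T)\in\mathcal M$. This contradicts (4), so the lemma applies. Also $C_{j-1}(T)\notin\mathcal M^{j-1}$ because $T\in\mathcal X_{j-1}$, and $C_{j-1}(T)-X_{j-1}=W_{j-1}(T)=C(T)$.

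This proves the claim, and its case $j=0$ is (a).

For (b), note that the collections were assembled in the order $c,b_r,a_r,\dots,b_1,a_1$. By Lemma 2, the rule handling $T$ is either the rule handling $S$ or one tested before it. In the latter case the first entry of $h$ decreases. If the rules are the same, there are three cases.

- Under $a_j$, the number $|\alpha|$ decreases.
- Under $b_j$, either $|Q_j|$ decreases, or the two sets belong to one group and induction applies to the child.
- Under $c$, induction applies to the base. If there is no base, $|\alpha'|$ decreases. ∎

**Proposition 2.**

- *(a) Let $\mathcal M\subseteq\widetilde{\mathcal M}$ be hereditary. If a run on $S$ with $\mathcal M$ returns $C\notin\widetilde{\mathcal M}$, then $S$ is admissible for $\widetilde{\mathcal M}$, and the run with $\widetilde{\mathcal M}$ has the same output.*
- *(b) For empty $\mathcal M$, the outputs $\alpha$ and $h$ do not depend on $V$, and $C=\Phi(S)\cap(S\oplus V)$ for a set $\Phi(S)\subseteq\alpha$ independent of $V$.*

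*Consequently (2) holds.*

**Proof.** (a) We use induction on the scheme. Since $C\subseteq S\oplus V$, the set $S$ remains admissible. Inspection of the rules shows that $C\subseteq W_k$ whenever condition $a_k$ was tested and failed. Such a condition therefore still fails. A condition $a_j$ which held still holds, and the conditions $b_j$ do not involve $\mathcal M$. So the same rule is used.

Any recursive run now has a larger family, but $C'$ lies outside it. Under $b_j$ this is because $C'\cup(W_j\cap P_j)=C\notin\widetilde{\mathcal M}$. Under $c$ it is because $C'-X_r=C\notin\widetilde{\mathcal M}$, and because $C'\cap D_k\notin\mathcal E_k$ for all $k$ by Proposition 1. Induction applies.

(b) No rule $a_j$ applies. Under $b_j$ the child's family is empty, and $W_j\cap P_j=Q_j\cap(S\oplus V)$. By induction we may take
$$\Phi=Q_j\cup\Phi',$$
where $\Phi'$ is the child's set of firm alarms.

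Under $c$ the base is run with reference set $U$ and family
$$\mathcal E=\{Y\subseteq I:\ Y\cap D_j\in\mathcal E_j\text{ for some }j\}.$$
Neither depends on $V$. Since $C'\subseteq S\oplus U$, we have $C'-X_r=C'\cap(S\oplus V)$. We may take $\Phi=C'$, also when there is no base.

Statement (2) is (a) applied with the empty family as the smaller one. ∎

**Proposition 3.** *Plant $V$ in a scheme on $M$, and put $h(V)=(0)$. There is a Lipschitz, strongly monotone $G$ whose trials have exactly the resulting alarms, with no zero entry in any $p^S$. The only valid set is $V$, and heeding an alarm decreases $h$.*

**Proof.** Proposition 1 gives a $V$-table on the sets $S\ne V$, with every $C(S)$ nonempty. Adjoin the uniform table on $\{V\}$ by Lemma 2, with $P=M$. The assertions about $V$ and $h$ follow.

Take vectors $p^S$ for this table. Let $u^S$ equal $p^S$ on $S$ and zero elsewhere, and put $x^S=p^S-u^S$. By (iii), $(x^S-x^T)\cdot(u^S-u^T)>0$ for $S\ne T$. Equivalently,
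$$\|(x^S-u^S)-(x^T-u^T)\|<\|p^S-p^T\|.$$
There are finitely many sets, so the map $p^S\mapsto x^S-u^S$ has a Lipschitz constant $\rho<1$.

Kirszbraun's theorem [8] states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Let $N$ be such an extension. Following Minty [10], define
$$G\Big(\frac{p+N(p)}2\Big)=\frac{p-N(p)}2 .$$
The contraction principle shows that $p\mapsto(p+N(p))/2$ is a bijection of $\mathbb R^m$, so $G$ is well defined.

For the differences between any two points of its graph,
$$\Delta x\cdot\Delta u\ge\tfrac14(1-\rho^2)\|\Delta p\|^2,\qquad \tfrac12(1-\rho)\|\Delta p\|\le\|\Delta x\|\le\|\Delta p\|,\qquad\|\Delta u\|\le\|\Delta p\|.$$
Hence $G$ is Lipschitz and strongly monotone. Since $G(x^S)=u^S$, the pair $(x^S,u^S)$ solves trial $S$. By monotonicity it is the only solution. ∎

From here on $m$ is large, and the parameters are those of Section 3.1. We have $1\le L\le\ln m/(100\ln\ln m)$, and so $m^{1/(96L)}\ge\ln m\ge10(L+1)$. Also $K\ge\frac12m^{1/(48L)}\ge2$, and $(\varepsilon^2/2)^{L+1}\ge\varepsilon^{6L}\ge m^{-1/8}$. It follows that

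$$\theta_L\le m^{-1/(96L)},\qquad \beta_\ell\ge m^{5/8},\qquad s\ge\tfrac12\sqrt m,\qquad Rs\le n_0\le n_L\le m. \tag{5}$$

Put $\gamma=\exp(-m^{1/8}/8)$.

We use two standard bounds for sampling without replacement [7]. Let $\xi$ count the members of a fixed set in a uniformly random $k$-subset, and let $\bar\xi$ be its mean. Then for $t>0$,
$$\Pr(\xi\le\bar\xi-t)\le e^{-2t^2/k},\qquad\Pr(\xi\le\bar\xi/2)\le e^{-\bar\xi/8}. \tag{6}$$

**Proposition 4.** *Let $\ell<L$. In a scheme of level $\ell+1$ on $n\ge n_{\ell+1}$ indices, every set whose route stops before depth $R$ is $(\ell+1)$-noisy.*

**Proof.** Call a full block *passed* if it precedes the entered block at a node of the route, or if it belongs to an internal node at which the route stops.

Let $D$ be a passed block, and let $U$ be the decoy of its node. The formulas for $\Phi$ in Proposition 2 show that $\Phi\cap D\subseteq S\oplus U$. They also show that $\Phi\cap D$ is outside the gate of $D$; at the last node this uses Proposition 1(a) for the base. By (3), $D$ contains either

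- at least $(1-\theta_\ell-2\varepsilon)s$ firm feasibility alarms, or
- at least $\varepsilon s\beta_\ell/(2n)$ firm optimality alarms.

If at least $\varepsilon n/s$ passed blocks are of the second kind, there are at least $\varepsilon^2\beta_\ell/2=\beta_{\ell+1}$ firm optimality alarms, and we are done.

Otherwise those blocks cover fewer than $\varepsilon n$ indices. An index outside all passed blocks lies in an entered block, in the last block of the final node, or in a final leaf of size less than $n_\ell$. There are at most $Rs+n_\ell\le2\varepsilon n$ such indices. Hence at most
$$(\theta_\ell+2\varepsilon)n+\varepsilon n+2\varepsilon n=\theta_{\ell+1}n$$
indices fail to be firm feasibility alarms. ∎

**Proposition 5.** *Let $0\le\ell\le L$ and $n_\ell\le|I|\le m$. Suppose a procedure makes at most $R^\ell$ trials and receives the plain answers of a random scheme of level $\ell$ on $I$. The probability that some trial is not $\ell$-noisy is at most*
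$$\pi_\ell=(2R^L)^\ell\,m\gamma .$$

**Proof.** By fixing its random choices, we may assume the procedure deterministic. We use induction on $\ell$.

For $\ell=0$, the single trial $S$ is independent of $U$, and $\Phi=S\oplus U$. If $|S|\le\varepsilon|I|$, then $|U-S|\ge(1-3\varepsilon)|I|$, and $S$ is 0-noisy. Otherwise $|S-U|$ has mean at least $\varepsilon^2|I|\ge2\beta_0$. By (5) and (6), it is less than $\beta_0$ with probability at most $\gamma$.

Now assume the assertion for $\ell$. Put $q=R^\ell$, and consider $Rq$ trials against a scheme of level $\ell+1$.

*Tripping a node.* Suppose the route of a trial reaches an internal node with index set $J$ and decoy $U$. Let $S$ be the part of the trial in $J$, and let $\Phi_0$ be the set of firm alarms of the node's base at $S$. Say that the trial *trips* the node if $\Phi_0\cap(S\oplus U)\cap D$ is in the gate of some block $D$.

If the trial does not trip the node, it enters no block, because gates are hereditary. Rule $c$ then applies, and by (2) the base returns its plain answer.

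Fix the base and a set $S$ which is $\ell$-noisy for it, and choose the blocks and decoy at random. For each full block $D$, the sets $D\cap U$ and $D-U$ are uniformly random subsets of $J$, of sizes $(1-\varepsilon)s$ and $\varepsilon s$. Put $Y=\Phi_0\cap(S\oplus U)\cap D$. There are two cases.

- Suppose $|\Phi_0-S|\ge(1-\theta_\ell)|J|$. Then $|Y\cap U|=|(\Phi_0-S)\cap D\cap U|$ has mean at least $(1-\theta_\ell-\varepsilon)s$. The first inequality in (3) has probability at most $\exp(-2\varepsilon^2s)\le\gamma$.
- Suppose $|\Phi_0\cap S|\ge\beta_\ell$. Then $|Y-U|=|\Phi_0\cap S\cap(D-U)|$ has mean at least $\varepsilon s\beta_\ell/|J|\ge2s\beta_{\ell+1}/m\ge m^{1/8}$. The second inequality in (3) has probability at most $\gamma$.

Thus $S$ trips the node with probability at most $m\gamma$.

*Truncating the tree.* For $0\le i<R$, define an answering rule $O_i$. It gives the plain answer, except that each internal node of depth $i$ always uses rule $c$ with the plain answer of its base. Thus $O_i$ does not depend on the random orders at depth $i$, or on anything deeper in the tree. It agrees with the plain answer at every trial which trips no node of depth $i$.

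Let $B_i$ be the following event in the procedure's run against $O_i$: none of the first $iq$ trials reaches depth $i$, and one of the next $q$ trials trips a node of depth $i$.

Suppose no $B_i$ occurs. We claim that, for each $i\le R$, none of the first $iq$ trials of the true run reaches depth $i$. This is vacuous for $i=0$. If it holds for some $i<R$, the true run and the run against $O_i$ coincide for $iq$ trials. Since $B_i$ fails, they coincide for $q$ more, and none of these trips a node of depth $i$. So none reaches depth $i+1$, which proves the claim. By Proposition 4, all $Rq$ trials are then $(\ell+1)$-noisy.

*The probability of $B_i$.* Condition on all choices at depths less than $i$, including the bases there. This fixes the index sets of the nodes of depth $i$. For an internal node $\nu$ of that depth, let $A_\nu$ be the event that, against $O_i$, the first $iq$ trials avoid depth $i$ and one of the next $q$ reaches $\nu$. At most $q$ of these events occur together, so $\sum_\nu\Pr(A_\nu)\le q$.

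The event $A_\nu$ is decided before the base of $\nu$ is consulted, so it depends only on the other bases. Fix these so that $A_\nu$ occurs. The trials reaching $\nu$ among the first $(i+1)q$ then form a procedure with at most $q$ trials against the base of $\nu$. By induction, one of them fails to be $\ell$-noisy with probability at most $\pi_\ell$. Summing over $\nu$ gives $q\pi_\ell$.

The random orders at depth $i$ are independent of the bases and of the whole run against $O_i$. Each $\ell$-noisy trial therefore trips its node with probability at most $m\gamma$. Hence $\Pr(B_i)\le q(\pi_\ell+m\gamma)$, and
$$\sum_{i<R}\Pr(B_i)\le R^{\ell+1}(\pi_\ell+m\gamma)\le2R^L\pi_\ell=\pi_{\ell+1}.\qquad∎$$

**Proof of the Theorem.** First let $S^0=\emptyset$. Take a random scheme of level $L$ on $M$, and plant an independent, uniformly random set $V$ of $d$ indices. Proposition 3 supplies $(G,h)$ with properties 1 and 2.

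For property 3, note that $R^L\ge\frac12m^{L/4}\ge m^{\sqrt d/20-1}$. Run the procedure against the plain answers for at most $R^L$ trials. This run is independent of $V$. By Proposition 5, all its trials are $L$-noisy except with probability at most
$$\pi_L\le\exp\big(O(\ln^3m)-m^{1/8}/8\big)\le m^{-1/96}.$$

Let $S$ be an $L$-noisy trial. If $|\Phi(S)\cap S|\ge\beta_L$, then some firm optimality alarm lies outside $V$, because $\beta_L>d$. Otherwise $V$ contains a firm feasibility alarm, except with probability at most $\theta_L^d$. In either event $\Phi(S)\cap(S\oplus V)\ne\emptyset$. By (5) and $d\ge25L^2$,
$$R^L\theta_L^d\le m^{L/4-d/(96L)}\le m^{-L/96}\le m^{-1/96}.$$

Thus, with probability at least $1-2m^{-1/96}$, every trial has a firm alarm in $S\oplus V$. In that case no trial equals $V$, and by (2) the run against the planted problem is identical to the run just considered.

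For general $S^0$, assign to $S$ the vector $p^{S\oplus S^0}$ and the value $h(S\oplus S^0)$. Condition (iii) is unaffected, so the construction of $G$ in Proposition 3 applies again. The valid set is now $V\oplus S^0$, and the argument above applies after relabeling the trials. ∎
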